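# Computational Complexity of Van der Heyden's Algorithm and Dantzig–Cottle's Method on Triangular and Symmetric Positive Definite Banded Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Birge and Gana exhibited a triangular Toeplitz matrix of each order $n$ on which Van der Heyden's variable dimension algorithm can take $2^n-1$ pivot steps. We consider every banded Toeplitz family that is either upper triangular with positive diagonal, or symmetric and positive definite in all orders. The diagonals are fixed and only the right hand side varies. We show that the worst case is $n$, $\Theta(n^2)$ or $2^{\Theta(n)}$ steps, and we determine which holds. After normalization, it is exponential unless the matrix is an M-matrix up to sign changes, or is triangular with diagonals $1,\lambda,\dots,\lambda^p$ for some $\lambda>0$. For symmetric positive definite stencils on grids of any fixed dimension, the sign condition alone separates polynomial from exponential behavior. The same results hold for Dantzig and Cottle's principal pivoting method with the least-index rule.

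KEYWORDS: Linear complementarity problem, computational complexity, Toeplitz matrix, signed graph.

## 1. Introduction

Given a matrix $M$ of order $n$ and $q\in\mathbb R^n$, the linear complementarity problem $LCP(q,M)$ asks for vectors satisfying

$$w=q+Mz,\qquad w\ge0,\qquad z\ge0,\qquad w^Tz=0. \tag{1}$$

Murty [13] showed that complementary pivot methods can take exponentially many steps when $M$ is triangular, and Fathi [4] did so for a symmetric positive definite $M$. Birge and Gana [1] treated Van der Heyden's variable dimension algorithm (VDA) [14] and Dantzig and Cottle's principal pivoting method (PPM) [3], using the upper triangular Toeplitz matrix with diagonals $1,2,2,\dots,2$. Later examples come from discounted games [5] and Lasso paths [11]. In each of these works the matrix is designed for the purpose. On the positive side, M-matrices admit linear pivot bounds [2, 6], and tridiagonal and Hessenberg P-matrices admit a polynomial algorithm [7].

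In this paper we ask which other Toeplitz matrices can replace that of Birge and Gana. Fix real numbers $t_0=1,t_1,\dots,t_p$ with $p\ge1$ and $t_p\ne0$, and put $t_s=0$ for $|s|>p$. Let $T(n)$ have elements $m_{xy}=t_{y-x}$. We consider two cases:

- *Triangular:* $t_s=0$ for $s<0$.
- *Symmetric:* $t_{-s}=t_s$, and $T(n)$ is positive definite for every $n$.

An *offset* is an $s>0$ with $t_s\ne0$. We assume that the offsets have greatest common divisor one, since otherwise the problem splits into independent problems of this kind. Let $N(n)$ be the largest number of pivot steps of the VDA on $LCP(q,T(n))$ over nondegenerate $q$. We show that $N(n)\le n^2$ if

$$\sigma^st_s\le0\quad\text{for all } s\ge1,\text{ for some }\sigma\in\{1,-1\}, \tag{2}$$

or if

$$T(n)\text{ is triangular and } t_s=\lambda^s \quad (0\le s\le p)\text{ for some }\lambda>0. \tag{3}$$

Our main result is that $N(n)=2^{\Theta(n)}$ in **every** other case, with no genericity assumption. For example, the triangular diagonals $(1,1,1)$ give $\Theta(n^2)$ steps, whereas $(1,-1,1)$ and $(1,1,1.01)$ give exponentially many. We also extend the symmetric result to grids of higher dimension.

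## 2. A Graphical Interpretation of the VDA

Our matrices have positive principal minors, that is, they are P-matrices. For these the algorithm takes the following form.

**VDA.**

Step 0: Start from $(w,z)=(q,0)$.

Step 1: Stop if $w\ge0$. Otherwise let $v$ be the least index with $w_v<0$, and let $z_v$ enter.

Step 2: Increase the entering variable until a basic variable of index at most $v$ reaches zero, and pivot. If $w_v$ left the basis, go to Step 1. Otherwise let the complement of the leaving variable enter, and repeat Step 2.

**Remarks.**

1. The work between two visits to Step 1 is a *major cycle*. During it, $z_v$ and $w_v$ increase, and the first $v-1$ pairs trace the unique solution of an LCP with parameter $z_v$ [1]. This path has one segment for each pivot step. The set $S=\{x<v:z_x>0\}$ is constant inside each segment, changes by one index between segments, and never recurs. In particular $N(n)\le2^n-1$.
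2. Given an index set $I$ and $q_I$, we may take the other components of $q$ so large that their $w_x$ are positive at every basic solution of the subsystem on $I$. The algorithm then runs as it does on that subsystem. Lower bounds for principal submatrices therefore carry over to $M$.

We call the indices *sites*. Distinct sites $x,y$ are joined by an edge if $m_{xy}$ or $m_{yx}$ is nonzero. The edge is *positive* if that element is negative, and *negative* otherwise. The sign of a walk is the product of the signs of its edges. *Switching* multiplies some rows, and the same columns, by $-1$.

The matrix is *balanced* if all cycles are positive, or equivalently if a switching makes all edges positive [8]. The graph of $(t_{y-x})$ on $\mathbb Z$ is connected, so such a switching is unique up to sign. By translation invariance it is $x\mapsto\pm\sigma^x$. Hence balance on $\mathbb Z$ is condition (2).

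For distinct sites $u,v\notin S$, put

$$g(u,v\mid S)=\det\begin{pmatrix}m_{uv}&M_{uS}\\ M_{Sv}&M_{SS}\end{pmatrix}.$$

The classical path expansion of this minor (see [12]) is

$$g(u,v\mid S)=-\sum_P\ \det M_{S\setminus P,\,S\setminus P}\prod_{(x,y)\in P}(-m_{xy}), \tag{4}$$

where $P$ runs over the paths from $u$ to $v$ with interior in $S$. In the triangular case only increasing paths contribute. If $\{u\}\cup S'$ and $S''\cup\{v\}$ are disjoint, no edge joins them, and $c$ is a further site, then (4) gives

$$g(u,v\mid S'\cup\{c\}\cup S'')=-g(u,c\mid S')\,g(c,v\mid S''). \tag{5}$$

If $h$ is the vector supported on $S\cup\{v\}$ with $h_v=1$ and $(Mh)_S=0$, then Schur's formula gives

$$(Mh)_u=g(u,v\mid S)/\det M_{SS}. \tag{6}$$

**Claim:** On a balanced P-matrix the VDA takes at most $n^2$ steps.

To see this, consider a segment of a major cycle and a site $u\ne v$. By (6) and Cramer's rule,

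$$\frac{d(w_u-z_u)}{dz_v}=\frac{g(u,v\mid S\setminus\{u\})}{\det M_{SS}}. \tag{7}$$

All paths from $u$ to $v$ have the same sign, so $w_u-z_u$ is monotone by (4). Each index therefore blocks at most once in each of at most $n$ major cycles.

We now describe what causes long paths. Let $\emptyset\ne J\subseteq S$. We call $(u,v,S,J)$ a *reversal* if $g(u,v\mid S)$ and $g(u,v\mid S\setminus J)$ are nonzero, and some vector $\delta$ supported on $S\cup\{v\}$ satisfies

$$(M\delta)_x=0\quad(x\in\{u\}\cup(S\setminus J)),\qquad \delta_x>0>(M\delta)_x\quad(x\in J). \tag{8}$$

If $i\in S$ and

$$g(u,v\mid S)\,g(u,v\mid S\setminus\{i\})<0, \tag{9}$$

then $(u,v,S,\{i\})$ is a reversal, which we call *simple*. Indeed, solving the equations in (8) with $(M\delta)_i=-1$ gives $\delta_i=-g(u,v\mid S\setminus\{i\})/g(u,v\mid S)>0$. Switching does not affect (9).

A reversal can be *extended*. Suppose that a new site $v'$ has $m_{vv'}\ne0$ and has no neighbor in $\{u\}\cup S$. Then $(u,v',S\cup\{v\},J)$ is a reversal: use (5), and choose $\delta_{v'}$ to make $(M\delta)_v=0$. Extension preserves simplicity.

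A *chain of length $k$* is a list $v_0,S_1,v_1,\dots,S_k,v_k$ of sites and sets, with no site repeated, such that:

- each $(v_{j-1},v_j,S_j,J_j)$ is a reversal for some $J_j$;
- for each $j$, no edge joins a site listed before $v_j$ to a site listed after it.

The next lemma doubles a path repeatedly by means of widely separated scales, an idea familiar from [9, 11, 13]. Here all the scales are placed in $q$.

**Lemma 1:** Suppose that a P-matrix has a chain of length $k$ whose largest index is $v_k$. Then for some nondegenerate $q$ the last major cycle takes at least $2^k$ steps.

**Proof:** By Remark 2 we may discard the sites outside the chain. Let $\delta^j$ satisfy (8) for the $j$th reversal. For a large number $C$, define $b_x=-C^j(M\delta^j)_x>0$ for $x\in J_j$, and $b_x=0$ on the set $F$ of all remaining sites.

Fix $\xi\in\{0,1\}^k$. Put $A_j=S_j$ if $\xi_j=1$, and $A_j=S_j\setminus J_j$ otherwise. We seek $\zeta$ supported on $\bigcup_{j\ge1}(A_j\cup\{v_j\})$ with

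$$(b+M\zeta)_x=0\qquad(x\in\{v_{j-1}\}\cup A_j,\quad j=1,\dots,k).$$

By the chain condition this system is block triangular. Its $j$th diagonal block has determinant $g(v_{j-1},v_j\mid A_j)\ne0$. If the earlier coordinates were zero, the $j$th group of equations would have the solution $\xi_jC^j\delta^j$. By induction on $j$,

$$\zeta=\xi_jC^j\delta^j+O(C^{j-1})\quad\text{on }S_j\cup\{v_j\}.$$

Thus, for large $C$ and $x\in J_j$, we have $\zeta_x>0$ if $\xi_j=1$. If $\xi_j=0$, we have $\zeta_x=0$ and $(b+M\zeta)_x=b_x+O(C^{j-1})>0$.

Let $K$ exceed $\|\zeta\|_\infty$ for all $\xi$, and set

$$q=b-KM\mathbf 1_F,\qquad z=\zeta+K\mathbf 1_F.$$

Then $w=q+Mz=b+M\zeta$. We obtain $2^k$ strictly complementary solutions of the LCP with parameter $z_{v_k}>0$, and their supports are distinct.

Now decrease $q_{v_k}$ until $w_{v_k}$ is negative at all these solutions, and at all basic solutions of the system without row $v_k$. By Remark 1, the last major cycle passes through the $2^k$ solutions on distinct segments. The strict inequalities survive a small perturbation of $q$, which removes any degeneracy. ■

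## 3. Reversals in Banded Toeplitz Matrices

In this section $M=(t_{y-x})$ is indexed by $\mathbb Z$, and we consider only reversals with $S$ lying between $u$ and $v$, where $u<v$. The difficulty is that paths of opposite signs may cancel exactly in (4), so a negative cycle need not produce (9).

The residue classes modulo $p$ will be called *lanes*. An offset $s<p$ is *special* if

$$t_s\,t_{p-s}\,t_p>0,$$

that is, if $0,s,p$ form a negative triangle. In that case $p-s$ is special too.

**Lemma 2:** If $M$ is unbalanced and has no special offset, then it has a simple reversal.

**Proof:** Switch so that the edges of length $p$ are positive. The signs of all edges are then invariant under translation by $p$. The edges between two given lanes have at most two lengths, $s$ and $p-s$. They all have one sign, because $s$ is not special. Hence any two lanes span a balanced graph, and the lanes form a simple signed graph.

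This graph of lanes is unbalanced because $M$ is. Take a shortest negative cycle $\Lambda_0,\dots,\Lambda_{\ell-1}$ in it. It has no chord, and $\ell\ge3$.

Let $yy'$, with $y<y'$, be a longest edge joining two different lanes of this cycle. Label the cycle so that $y\in\Lambda_1$ and $y'\in\Lambda_2$. Let $i$ be the site of $\Lambda_0$ between $y$ and $y+p$. By the choice of $yy'$, the sites $i-p$ and $y'$ are not adjacent. Let $L=\{x_0<x_1<\dots<y\}$ consist of at least five consecutive sites of $\Lambda_0\cup\Lambda_1$, with $x_0$ chosen adjacent to $x_1$.

We grow increasing paths $P$ from $i$ and $Q$ from $y'$. They use edges of length $p$, except for one short edge for each $j=2,\dots,\ell-2$ in turn. Write $\Lambda_{j+1}=\Lambda_j\pm s$ with $s<p$ an offset. If the sign is plus, $Q$ takes an edge of length $s$, and otherwise $P$ does. Each short edge starts more than $p$ beyond the end of the preceding one, with $yy'$ counted as the first.

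Both paths are induced. Because of the spacing, a site of $Q$ and a site of $P$ within distance $p$ have lane difference $\Lambda_j-\Lambda_0$ for some $2\le j\le\ell-1$. So the paths are disjoint. Since the cycle has no chord, edges between them occur only after both have reached their final lanes, and there they do occur. Let $v$ be the upper end of such an edge whose lower end exceeds $i$. Let $W$ be the set of sites of $L\cup P\cup Q$ up to $v$.

The only edge from $L$ to $W\setminus(L\cup\{i\})$ is $yy'$. Every cycle in $W$ that avoids $yy'$ therefore lies in two lanes and is positive.

There is also a negative cycle in $W$. Cross from $\Lambda_0$ to $\Lambda_1$ in $L$, proceed through $yy'$ and along $Q$, cross to $P$, and return along $P$ and $\Lambda_0$. Reordering the increments of a closed walk does not change its sign, and a suitable reordering of this one goes once around $\Lambda_0,\dots,\Lambda_{\ell-1}$. We may therefore switch so that $yy'$ is the only negative edge in $W$.

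Let $W_j$ be the set of sites of $W$ strictly between $x_j$ and $v$, and put $g_j=g(x_j,v\mid W_j)$. Take $j\in\{0,1\}$ in the symmetric case and $j\in\{0,2\}$ in the triangular case. Since $x_2x_3$ is an edge, there are contributing paths from $x_j$ to $v$ that avoid $y$, and others that avoid $i$. All of the former are positive. All of the latter use $yy'$ and are negative. By (4),

$$g(x_j,v\mid W_j\setminus\{y\})<0<g(x_j,v\mid W_j\setminus\{i\}). \tag{10}$$

If one of these $g_j$ is nonzero, we have a simple reversal.

Otherwise $g_0=g_1=0$. In the triangular case this follows from $g_0=-m_{x_0x_1}g_1-m_{x_0x_2}g_2$. Let $h$ be the vector in (6) for $S=W_1$. Since $g_1=0$, we have $(Mh)_{x_1}=0$, so $h$ is also the vector for $W_0$. Since $g_0=0$, we have $(Mh)_{x_0}=0$.

Now $h_{x_0}=h_{x_1}=0$, and the rows $x_0,x_1,\dots,y-p$ successively force $h_{x_2}=h_{x_3}=\dots=h_y=0$. Thus $h$ is also the vector for $W_0\setminus\{y\}$. By (6), $g(x_0,v\mid W_0\setminus\{y\})=0$, contradicting (10). ■

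**Lemma 3:** Suppose that $s$ is special and $M$ has no simple reversal. Then:

(i) $t_p=t_st_{p-s}$.

(ii) In the symmetric case, $\max(t_s^2,t_{p-s}^2)=1/2$.

(iii) In the triangular case, either $M$ has a reversal or $t_s,t_{p-s},t_p$ are all positive.

**Proof:** We may assume $|t_s|\ge|t_{p-s}|$. Put $\alpha=|t_s|$, $\beta=|t_{p-s}|$ and $\gamma=|t_p|$, and restrict $M$ to the sites

$$x_0,x_1,x_2,x_3,\ldots=0,\ s,\ p,\ p+s,\ldots \tag{11}$$

After switching, the first superdiagonal is $\varepsilon_1,\varepsilon_2,\ldots=\alpha,\beta,\alpha,\beta,\ldots$, the second is constantly $\gamma$, and the others vanish.

Let $D_k$ be the minor with rows $x_0,\dots,x_{k-1}$ and columns $x_1,\dots,x_k$. Thus $g(x_0,x_k\mid\{x_1,\dots,x_{k-1}\})=(-1)^{k-1}D_k$. Put $\kappa=1$ in the symmetric case and $\kappa=0$ in the triangular case. Expansion along the last row gives

$$D_k=\varepsilon_kD_{k-1}-\gamma D_{k-2}+\kappa\,(\gamma^2\varepsilon_{k-1}D_{k-3}-\gamma^4D_{k-4}), \tag{12}$$

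with $D_0=1$ and $D_k=0$ for $k<0$.

Delete from the interior the site $x_{k-1}$, or the site $x_{k-2}$, or (when $k=6$) the site $x_3$, and evaluate the resulting minor by (5). Since (9) never holds, we obtain respectively

$$D_kD_{k-2}\le0,\qquad D_kD_{k-3}\le0,\qquad D_6D_2^2\le0. \tag{13}$$

We have $D_1=\alpha>0$, and $D_2=\alpha\beta-\gamma\le0$ by (13). Also $D_3=\alpha D_2-\gamma(\alpha-\kappa\gamma\beta)<0$, because $\gamma<1$ when $\kappa=1$.

In the symmetric case put

$$E=-D_2,\qquad X=\gamma+E,\qquad Y=1-\alpha^2-\beta^2+\gamma^2.$$

Then (12) gives

$$D_4=XE-\gamma^2Y,\qquad D_6=-XD_4+\gamma^2YE-\gamma^5. \tag{14}$$

The restricted matrix is block Toeplitz and positive definite in all orders, so its symbol is positive semidefinite. At $\omega=e^{2\pi\sqrt{-1}/3}$ this $2\times2$ symbol has diagonal elements $1-\gamma$ and off-diagonal elements of modulus $|\alpha+\beta\omega|$. Hence $(1-\gamma)^2\ge\alpha^2+\beta^2-\alpha\beta$, which says that

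$$Y\ge X. \tag{15}$$

(i) Suppose $D_2<0$. Then (13) gives $D_4=0$ and $D_6\le0$. In the triangular case, (12) gives $D_6=-\beta\gamma D_3>0$, a contradiction. In the symmetric case, (14) and (15) give $E\ge\gamma^2$ and $Y>\gamma$, so again $D_6>0$. Therefore $\gamma=\alpha\beta$. Since $s$ is special, (i) follows.

(ii) With $\gamma=\alpha\beta$, the recurrence yields

$$\begin{aligned}
D_3&=-\alpha\gamma(1-\beta^2), & D_4&=-\gamma^2(1-\alpha^2)(1-\beta^2),\\
D_5&=\alpha^3\gamma^2(1-2\beta^2), & D_6&=\gamma^3(1-\alpha^2-\beta^2),\\
D_7&=\alpha\gamma^3(1-\beta^2)^2(1-2\alpha^2).
\end{aligned}$$

By (15), $\alpha^2+\beta^2\le1-\gamma+\gamma^2<1$. Hence $D_4<0<D_5$. Now (13) forces $D_7=0$, so $\alpha^2=1/2$.

(iii) Undo the switching. Put $\eta_0=1$, $\eta_1=t_s$, $\eta_{k+2}=t_p\eta_k$ and $H=\operatorname{diag}(\eta_k)$. By (i), the restricted matrix is $H^{-1}UH$, where $U$ is upper triangular Toeplitz with diagonals $1,1,1$. Consider the following vectors, indexed from zero.

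| $k$ | $\delta'$ | rows $0,\dots,k$ of $U\delta'$ |
|---|---|---|
| 3 | $(0,1,-1,-1,2)$ | $(0,-1,0,1)$ |
| 6 | $(0,1,-1,-1,2,-1,-1,2)$ | $(0,-1,0,0,0,0,1)$ |

Take $u=x_0$, $v=x_{k+1}$, $S=\{x_1,\dots,x_k\}$ and $J=\{x_1,x_k\}$. For $U$, the minors $g(u,v\mid S)$ and $g(u,v\mid S\setminus J)$ equal $1$ and $-1$, so both are nonzero for $M$. The vector $\delta=\eta_1H^{-1}\delta'$ satisfies (8) if $\eta_k/\eta_1<0$. The two ratios are $t_p$ and $t_p^3/t_s$. If there is no reversal, then $t_p$ and $t_s$ are positive, and so is $t_{p-s}$. ■

**Lemma 4:** In the symmetric case, every unbalanced $M$ has a simple reversal.

**Proof:** Suppose not. By Lemmas 2 and 3, some offset $s$ has $t_s^2=1/2$. Take the largest such $s$ and put $\tau_k=t_{ks}$. The sequences $(\tau_k)$ and $(\tau_{2k})$ define principal submatrices of $M$, which have no simple reversal. Lemmas 2 and 3 apply to them, since their proofs do not use the assumption on common divisors.

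We also note that the off-diagonal elements on one side of a row of a balanced positive definite Toeplitz matrix have absolute sum at most $1/2$. This follows by evaluating the quadratic form at the switching signs on a long interval.

The principal minor on $\{0,s,2s\}$ is $\tau_2(1-\tau_2)$, so $g(0,2s\mid\emptyset)=\tau_2>0$. Consequently $g(0,2s\mid\{s\})=\tau_2-1/2\ge0$. No member of $(\tau_{2k})$ has square $1/2$, so that sequence is balanced. It follows that

$$\tau_2=1/2,\qquad\tau_4=\tau_6=\dots=0.$$

The sequence $(\tau_k)$ is unbalanced because $|\tau_1|>1/2$. Let $p'$ be its largest offset. Lemmas 2 and 3 and the choice of $s$ give $\tau_{p'}=\tau_1\tau_{p'-1}$. One of $p'$ and $p'-1$ is even, so $p'\le3$ and $\tau_3\in\{0,\tau_1/2\}$. The symbol

$$1+2\tau_1\cos\theta+\cos2\theta+2\tau_3\cos3\theta$$

vanishes at $\theta=\pi/2$, where its derivative is $6\tau_3-2\tau_1\ne0$. It therefore takes negative values, contrary to positive definiteness. ■

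**Lemma 5:** In the triangular case, an unbalanced $M$ with no reversal satisfies (3).

**Proof:** By Lemma 2 there is a special offset. By Lemma 3, every special offset $e$ satisfies $t_e>0$ and $t_et_{p-e}=t_p>0$.

For a finite set $W$ with least element $u$, define recursively

$$h_u=1,\qquad f(y)=\sum_{x\in W,\ x<y}t_{y-x}h_x,\qquad h_y=-f(y)\quad(y\in W\setminus\{u\}).$$

By (4), $f(y)=g(u,y\mid W\cap(u,y))$. We first show that, for special $e$ and $x>\max W$,

$$f(x)f(x+e)\ne0\quad\Longrightarrow\quad f(x+e)=t_ef(x). \tag{16}$$

Adjoin the sites $x_0,\dots,x_4=x,\ x+e,\ x+p,\ x+p+e,\ x+2p$. Put $h'_k=h_{x_k}/\eta_k$, with $\eta_k$ as in Lemma 3 for $s=e$. Then $h'_k+h'_{k+1}+h'_{k+2}=0$, so $h'$ has period three. In terms of the original $f$, its values are

$$-f(x),\qquad f(x)-f(x+e)/t_e,\qquad f(x+e)/t_e.$$

If (16) fails, all three are nonzero, and $h'_kh'_{k+2}>0$ for some $k\le2$. Deleting $x_{k+1}$ changes $h'_{k+2}$ to $-h'_k$. This gives a simple reversal, so (16) holds.

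Next we show that every offset below $p$ is special. Otherwise let $r$ be the least one that is not, and fix a special $e$. Take for $W$ an initial part of (11), with $s=r$. These sites span a balanced graph. The ratios $\rho_k=|h_{x_{k-1}}/h_{x_k}|$ therefore satisfy

$$\rho_0=0,\qquad\rho_k=1/(\varepsilon_k+|t_p|\rho_{k-1}),$$

where $\varepsilon_k$ alternates between $|t_r|>0$ and $|t_{p-r}|\ge0$. Thus $\rho_0<\rho_2<\cdots$ and $\rho_1>\rho_3>\cdots$.

Let $a\in\{r,p-r\}$ and $b\in\{e,p-e\}$. After translation we have sets $W$ that end with the sites $-a,0$, have all other sites at most $-p$, and give infinitely many ratios $h_{-a}/h_0$. For $x>0$,

$$\begin{pmatrix}f(x)\\ f(x+b)\end{pmatrix}=\begin{pmatrix}t_x&t_{x+a}\\ t_{x+b}&t_{x+a+b}\end{pmatrix}\begin{pmatrix}h_0\\ h_{-a}\end{pmatrix}.$$

By (16), the left side always lies on one of three lines through the origin. The matrix must be singular, so

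$$t_xt_{x+a+b}=t_{x+a}t_{x+b}\qquad(x>0). \tag{17}$$

Taking $x=p-b$ shows that $t_{a+b}=0$ for all four choices of $a$ and $b$.

If $r>e$, apply (17) with $(x,a,b)=(r-e,\,p-r,\,e)$. It shows that $r-e$ is an offset. This offset is not special, because $t_{p-r+e}=0$, and this contradicts the choice of $r$.

If $r<e$, apply (17) with $(x,a,b)=(e-r,\,r,\,p-e)$. It gives $t_rt_{e-r}=t_et_rt_{p-r}/t_p\le0$. For $W=\{0,r,e\}$ we then have

$$h_e=t_rt_{e-r}-t_e<0,\qquad f(e+r)=t_r(h_e-t_e),\qquad f(p+r)=-t_pt_r.$$

But (16), for the special offset $p-e$, now forces $h_e=0$. Hence all offsets below $p$ are special.

Finally, suppose that $a<b<p$ are offsets and $t_{b-a}=0$. Then $t_{p-b+a}=0$ as well. For $W=\{0,a,b,a+p,b+p\}$ we find

$$h_{a+p}=t_pt_a,\qquad h_{b+p}=t_pt_b,\qquad f(2p)=2t_p^2,\qquad f(2p+a)=t_at_p^2,$$

contrary to (16). So the offsets are closed under positive differences. Their greatest common divisor is one, so they are $1,\dots,p$. Taking $W=\{0\}$ and $e=1$ in (16) gives $t_{x+1}=t_1t_x$ for $1\le x<p$, with $t_1>0$. ■

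## 4. Computational Complexity of the VDA

We now return to $T(n)$. The implied constants below may depend on $t$.

**Theorem 1:** In both the triangular and the symmetric case:

(a) If $t_s\le0$ for all $s\ge1$, then $N(n)=n$.

(b) If $t_s>0$ for some $s\ge1$, and (2) or (3) holds, then $N(n)=\Theta(n^2)$.

(c) If neither (2) nor (3) holds, then $N(n)=2^{\Theta(n)}$.

**Proof:** (a) This is the familiar M-matrix behavior. By (4) and (7), no $z_u$ ever decreases, so each step adds one index to the support. The final support is full when $q=-T(n)z$ for a generic $z>0$.

(b) Under (2), the Claim gives the upper bound. Under (3), a positive diagonal scaling reduces to $\lambda=1$. Put $Z_x=\sum_{y\ge x}z_y$. During the major cycle of $v$, we have $Z_v=z_v$, $Z_x=0$ for $x>v$, and

$$Z_x=\max(Z_{x+1},\ Z_{x+p+1}-q_x)\qquad(x<v).$$

By induction, each $Z_x$ is a convex function of $z_v$ whose slopes lie in $\{0,1\}$. The difference of two such functions is monotone. Hence $w_x-z_x=q_x+Z_{x+1}-Z_{x+p+1}$ is monotone, and $N(n)\le n^2$ as in the Claim.

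For the lower bound we arrange $\Omega(n)$ *cells* along an induced path and apply Remark 2. If $t_p>0$, cell $j$ is a single site $a_j$, with $a_{j+1}=a_j+p$. If $t_p<0$, choose an offset $s$ with $t_s>0$. Cell $j$ then consists of $b_j$ and $a_j=b_j+p$, with $b_{j+1}=a_j+s$. Put $q_{a_j}=-C^j$ for large $C$, and $q_{b_j}=1$ where applicable.

Taken alone, cell $j$ has a positive solution with components of order $C^j$. Adjacent cells are joined by a positive element of the matrix. The subproblem on the first $k$ cells is therefore solved by using these solutions in cells $k,k-2,\dots$ and zero elsewhere. Indeed, in each remaining cell $j$, we have $w_{a_j}\ge-C^j+\Omega(C^{j+1})>0$ and $w_{b_j}\ge1$.

The VDA passes through all these solutions. The supports for $k-1$ and $k$ differ in at least $k$ indices, so it takes $\Omega(n^2)$ steps. This persists under a small perturbation of $q$.

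(c) Lemma 4 or Lemma 5 gives a reversal with $S$ between $u$ and $v$. Extend it to $v+p$, and put $\Delta=v+p-u$. Its translates by multiples of $\Delta$ form a chain. By Lemma 1 and Remark 1,

$$2^{\lfloor(n-1)/\Delta\rfloor}\le N(n)\le2^n-1.\qquad ■$$

For example, if $0<t_2<t_1^2$, then $(0,2,\{1\},\{1\})$ is a simple reversal and $\Delta=p+2$. This covers every truncation of the Birge–Gana matrix to a bandwidth $p\ge2$.

The right hand sides in (c) need not be long. All reversals in the chain are translates of one, so $C$ in Lemma 1 is independent of $n$ and $K=2^{O(n)}$. For rational $t$, Cramer's rule and Hadamard's inequality bound the other choices by $2^{O(n)}$ as well. Before perturbation, $q$ can thus be taken integral with $O(n)$ bits per component, as in [1]. The lower bound holds for this $q$ however ties are broken, since the parametric solution is unique.

We next consider grids. Let $t:\mathbb Z^d\to\mathbb R$ have finite support generating $\mathbb Z^d$, with $t_0=1$ and $t_{-s}=t_s$. Suppose that all finite principal submatrices of $(t_{y-x})$ are positive definite. Let $M$ be the submatrix on $\{1,\dots,L\}^d$, whose $n=L^d$ sites are numbered in any order fixed before $q$ is chosen.

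**Theorem 2:** If some $\sigma\in\{0,1\}^d$ satisfies $(-1)^{\sigma\cdot s}t_s\le0$ for all $s\ne0$, then the VDA takes at most $n^2$ steps for every nondegenerate $q$. Otherwise its worst case over $q$ is $2^{\Theta(n)}$, with constants independent of the numbering.

**Proof:** As in Section 2, the stated condition is balance, so the first assertion follows from the Claim.

Suppose that $t$ is unbalanced. A linear functional $\Phi$ that is injective on $\mathbb Z^d$ identifies the sites with a subgroup of $\mathbb R$. Let $p$ be the largest offset, and let the lanes be the cosets of $\mathbb Zp$. The proofs of Lemmas 2–4 apply unchanged and give a simple reversal with $S$ between $u$ and $v$. We may assume that its graph is connected, since other components contribute only a positive factor to (4). Extending and translating it gives a *row*, that is, a chain of any length $k$ that stays within a bounded distance of a line.

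From now on we need only finitely many strict inequalities for $\Phi$. They say that $S$ lies between $u$ and $v$, and that $p$ is the unique maximizer of $\Phi$ on the support of $t$. We may therefore replace $\Phi$ by an integral functional. Let $c_1,\dots,c_{d-1}$ be a basis of its kernel in $\mathbb Z^d$.

Translate the row by the $k^{d-1}$ vectors $R\sum_j i_jc_j$ with $0\le i_j<k$. For a large constant integer $R$, distinct rows are disjoint and have no edges between them. Order the rows along a Hamiltonian path of the grid of indices $(i_j)$. We join consecutive rows alternately at their top and bottom ends, as measured by $\Phi$.

For each $j$, fix a walk from $0$ to $c_j$ on which $\Phi\ge0$. Any walk becomes one if we precede it by enough increments $p$ and follow it by as many increments $-p$. To join top ends $v'$ and $v'+Rc_j$, repeat this walk $R$ times starting from $v'+p$, and shorten the result to an induced path.

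On this path $\Phi\ge\Phi(v')+\Phi(p)$. An edge from it to a row must therefore have increment $-p$ and end at a top end. The path also stays within a distance independent of $R$ of the segment joining its ends. For large $R$ it has only the two intended edges to the rows, and it neither meets nor is adjacent to another joining path. Bottom ends are treated in the same way.

Since $g(u,v\mid S)=g(v,u\mid S)$, a row can be traversed in either direction. Absorbing the joining paths by extension, we get one chain of length $k^d$ in a box of side $O(k)$. Hence $M$ has a chain of length $\Omega(n)$.

Let $x$ be the site of this chain with the largest number. Reversing the chain if necessary, we may assume that $x$ belongs to the $j$th reversal with $j$ at least half the length. Extend the preceding reversal along a shortest path from $v_{j-1}$ to $x$ inside the $j$th one. This gives a chain of length $\Omega(n)$ ending at $x$, and Lemma 1 applies. The upper bound is Remark 1. ■

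In particular, one positive $t_s$ with $s\in2\mathbb Z^d\setminus\{0\}$ forces exponential behavior. The thirteen-point stencil for an elastic plate is an example.

## 5. Dantzig–Cottle's Principal Pivoting Method

The PPM [3] also starts from $(q,0)$. In each major cycle it selects a negative $w_v$ and lets $z_v$ enter. The entering variable is blocked when $w_v$ rises to zero, which ends the cycle, or when any nonnegative basic variable falls to zero, in which case its complement enters. For a P-matrix, $z_v$ and $w_v$ increase throughout the cycle. We use the *least-index rule* for selecting $v$. The only difference from the VDA is then that indices above $v$ may block.

**Corollary:** Theorems 1 and 2 hold for the PPM with the least-index rule.

**Proof:** For an upper triangular matrix, the variables of index above $v$ do not move, so the two methods coincide.

In the symmetric case, formula (7) still holds on every segment, with $S=\{x\ne v:z_x>0\}$. This gives the upper bounds $n$ and $n^2$. No basis recurs within a major cycle, which gives the upper bound $2^{O(n)}$. The lower bound in (a) is unchanged. In the example for (b), the variables of later cells keep their strict signs during each cycle and never block.

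In Lemma 1, the sites outside the chain never block, and $w_{v_k}$ stays negative until it is selected. It is selected only when all other variables are nonnegative, and hence at the unique solution of the remaining subproblem. The last major cycle is therefore that of the VDA. ■

## 6. Conclusion

Within the two banded Toeplitz classes studied here, the behavior found by Birge and Gana requires no special design of the matrix. It occurs for some right hand side whenever (2) and (3) both fail. For symmetric positive definite stencils in any fixed dimension, being an M-matrix up to switching is necessary as well as sufficient for a polynomial worst case.

These results concern the two pivoting methods and do not show that the problems themselves are hard. Triangular problems, for instance, can be solved by back substitution. We have not determined the exact exponential rates, or classified the banded Toeplitz P-matrices that are neither triangular nor symmetric.
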